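# Identification and minimax estimation for cluster-randomized experiments with unknown enrollment stopping rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Current theory for cluster-randomized experiments lets the observed size of a cluster depend on its treatment and characteristics, but not on which individuals happen to be enrolled. An unblinded recruiter, however, may decide whether to continue after seeing the first participants. Observed cluster means can then produce a spurious treatment effect. We study this problem when neither the stopping rule nor the order of enrollment is known. We first prove that the cluster-average and individual-average treatment effects remain identified for every stopping rule based on recorded data, without positivity conditions or outcome models. We then give a likelihood correction that never estimates the rule, for recruiters who monitor a variable with $d+1$ categories. For bounded cluster sizes, the corrected estimator is root-$m$ consistent in the number of clusters $m$. When clusters in $S$ strata enroll between $k$ and $2k$ individuals, the bias can be reduced by a power of $m$ if $Sk^{d/2}$ is polynomially smaller than $m$. If it is polynomially larger, no estimator gains more than a logarithmic factor. For fixed $S$, the largest minimax risk over $k$ is $m^{-1/\max(2,d)+o(1)}$. If a continuous outcome is monitored, the effects are identified but no uniformly consistent estimator exists.

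## 1 Introduction

In many cluster-randomized experiments, clinics or villages are randomized first, and participants are recruited afterwards by staff who know the assignment. Wang, Park, Small and Li (2024) therefore distinguished the size $N$ of a cluster's source population from the number $M$ enrolled. They developed covariate-adjusted estimators under *cluster-dependent sampling*, in which $M$ may depend on the treatment, on $N$ and on cluster-level covariates. The participants are then a simple random sample of size $M$.

This assumption in effect fixes $M$ before anyone is seen, whereas recruitment takes place over time. A site may give up after a run of poor responses, pause after an adverse event, or continue until it has enough women. Even if each participant is drawn at random, the final sample is then not a simple random sample. The resulting bias is the same in every replication of a cluster, so adding clusters does not remove it.

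Two classical remedies exist. If the enrollment order is known, the first participant gives an unbiased estimate. If the stopping rule is known, that estimate can be averaged over the possible orders (Girshick, Mosteller and Savage, 1946; Blackwell, 1947). However, informal recruiting behavior is rarely documented, and the observed data of Wang et al. (2024) contain no enrollment order. We ask whether their two estimands can be learned when both pieces of information are missing.

Our answer has three parts. First, both estimands are identified, and the identification is stable in Hellinger distance (Theorem 1). Second, when the recruiter monitors a categorical variable, a likelihood correction gives root-$m$ estimation for bounded cluster sizes (Theorem 2) and an explicit error bound for large ones (Theorem 3). Third, a lower bound shows where correction becomes impossible and establishes that our worst-case exponent is optimal (Theorem 4). Either the rule or the order alone permits the rate $m^{-1/2}$, so the slower rates arise only when both are missing.

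These results complement several lines of work. Bugni et al. (2025) and Wang, Li and Wang (2024) allow nonignorable cluster sizes but assume representative sampling within clusters. The latter also give a sensitivity analysis. Li et al. (2022) study selective recruitment of individuals, which is a different mechanism from stopping.

The ignorability of stopping rules for likelihood inference is classical (Rubin, 1976). For finite sample spaces, our identification result is close to the uniqueness of the coarsening-at-random factorization (Gill, van der Laan and Robins, 1997). Our likelihood extends the one used by Stefanescu and Turnbull (2003) for exchangeable binary data, and Greenshtein and Ritov (2022) use mixture likelihoods to estimate means under a specified sampling model. Closest to our estimator, Adusumilli, Gu and Tao (2025) show that likelihood-based empirical Bayes remains valid for Gaussian experiments under unknown adaptive sampling. Their criterion is regret for experiment-specific means. We treat finite populations with arbitrary dependence and target population effects. To our knowledge, the inequality in Theorem 1, the threshold and the minimax exponent are new.

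Section 2 sets out the framework, and Section 3 establishes identification. Section 4 develops the corrected estimator, Section 5 gives the lower bound, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Notation, estimands, and assumptions

There are $m$ clusters, and we omit the cluster index $i$ when possible. A cluster has a treatment $A\in\{0,1\}$ and characteristics $V=(N,C)$, where $C$ denotes cluster-level covariates. Under treatment $a$, individual $j\le N$ has a *record* $Z_j(a)$ in a standard Borel space. The record contains the potential outcome $Y_j(a)$, the covariates, and anything else the study would collect on that individual.

**Assumption 1 (Super-population and randomization).** Clusters are independent and identically distributed, $N\le N_{\max}$, and $E\sum_{j\le N}|Y_j(a)|<\infty$. The treatment is independent of $V$ and all potential records, with known $\pi_a=\mathrm{pr}(A=a)\in(0,1)$.

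Records within a cluster may be arbitrarily dependent. With $\overline Y(a)=N^{-1}\sum_jY_j(a)$, define
$$
\mu_C(a)=E\{\overline Y(a)\},\qquad \mu_I(a)=\frac{E\{N\overline Y(a)\}}{E(N)}.
$$
The cluster-average and individual-average treatment effects are $\Delta_C=f\{\mu_C(1),\mu_C(0)\}$ and $\Delta_I=f\{\mu_I(1),\mu_I(0)\}$, for a continuously differentiable contrast $f$.

**Assumption 2 (Sequential enrollment).** Given the treatment, $V$ and all potential records, individuals are approached in a uniformly random order. Let $Z_{(1)},\dots,Z_{(N)}$ be their records under the assigned treatment, in that order. The first $M\in\{1,\dots,N\}$ are enrolled. For each $k$, the event $\{M=k\}$ is a measurable function of $(A,V,Z_{(1)},\dots,Z_{(k)},\epsilon)$, where $\epsilon$ is independent noise.

We call these functions the *stopping rule*. The rule is defined for all possible inputs and is unknown to the analyst. Through $\epsilon$, recruiting habits may vary randomly between clusters. Cluster-dependent sampling corresponds to rules that ignore the records.

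The observed data are
$$
\mathcal O=\big(A,\;V,\;M,\;\{Z_{(1)},\dots,Z_{(M)}\}\big),
$$
where the braces denote an **unordered** multiset. We write $\overline Y^o$ for the mean outcome of the enrolled individuals.

**Example 1.** Suppose there are no covariates, and $Y_j(1)=Y_j(0)$ are independent Bernoulli$(1/2)$ variables. Let $k$ be odd and $N\ge 2k$ be constant. Control clusters enroll $k$ or $2k$ individuals according to a fair coin. Treated clusters stop at $k$ if most outcomes so far are successes, and otherwise continue to $2k$. Then $M$ has the same distribution in both arms. Nevertheless, with $\overline Y_k$ the mean of the first $k$ outcomes,
$$
E(\overline Y^o\mid A=1)-E(\overline Y^o\mid A=0)=\tfrac14E\big|\overline Y_k-\tfrac12\big|\sim(32\pi k)^{-1/2}.
$$
On the difference scale, both the unadjusted estimator and the efficient estimator of Wang et al. (2024) converge to this value, although the true effect is zero. For $k=5$ it equals $3/64$, or 4.7 percentage points.

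Pooling individuals is not a general repair. If the success probability $p$ varies between clusters, the pooled treated mean converges to $E\{pE(M\mid p)\}/E(M)$, with expectations taken in the treated arm. This is smaller than $E(p)$.

## 3 Identification without the rule or the order

Let $Q_a$ be the law of $\mathcal O$ given $A=a$. Let $P_a$ be the law of $(V,Z_{(1)})$ given $A=a$. The first participant is a uniform draw from the source population, so
$$
\mu_C(a)=E(Y_{(1)}\mid A=a),\qquad \mu_I(a)=E(NY_{(1)}\mid A=a)/E(N).
$$
Thus $P_1$ and $P_0$ determine both estimands. The difficulty is that we do not know which participant came first. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Theorem 1.** *Consider two data-generating mechanisms satisfying Assumptions 1–2, with possibly different populations and different stopping rules. Then*
$$
h(P_a,P_a')\le h(Q_a,Q_a'),\qquad a=0,1.
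$$
*In particular, the law of the observed data identifies $\Delta_C$ and $\Delta_I$.*

Equality holds when $M\equiv1$, so the constant is sharp. The inequality is not a direct application of data processing, because the conditional law of the first participant given $\mathcal O$ differs between the two rules. No positivity condition is needed: rules may be deterministic, and no cluster need ever be fully enrolled.

**Remark 1.** The rule must depend only on recorded information. Let $N=2$. In one mechanism, every cluster has outcomes $\{0,1\}$, and enrollment stops after one participant exactly when that outcome is 0. In another, half of the clusters have outcomes $\{0,0\}$ and enroll one individual, while the rest have outcomes $\{0,1\}$ and enroll both. Each mechanism produces $\{0\}$ and $\{0,1\}$ with probability $1/2$, but the means are $1/2$ and $1/4$. The second mechanism violates Assumption 2 because it uses the outcome of someone not yet enrolled. The assumption therefore needs support from knowledge of how recruitment was conducted.

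## 4 Correcting for the stopping rule

### 4.1 The corrected estimator

Section 5 shows that uniformly accurate estimation requires a restriction on the rule. We restrict what the recruiter monitors and leave its use of that information arbitrary.

**Assumption 3 (Categorical monitoring).** Outcomes lie in $[0,1]$. The rule uses $V$ only through a stratum $T\in\{1,\dots,S\}$, and uses each record $Z$ only through a category $B\in\{0,\dots,d\}$, where $d\ge1$. Both $T$ and $B$ are known functions. For each stratum $t$, there is a known integer $n_t$ such that $N\ge n_t$ and the rule stops by $n_t$.

The category may be a binary outcome, an adverse event or a demographic group. The outcome itself may be continuous. If $T$ determines $N$, one may take $n_t=N$.

To treat both estimands together, let $\omega=1$ for $\mu_C$ and $\omega=N/N_{\max}$ for $\mu_I$. In either case $\mu(a)=E\{\omega\overline Y(a)\}/E(\omega)$. The following steps are carried out separately in each arm and stratum, with $n=n_t$.

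*Step 1: reduce the data.* Let $\mathcal U_k$ be the set of nonnegative integer vectors of length $d+1$ with sum $k$. Let $x\in\mathcal U_M$ count the enrolled individuals in each category, so that $|x|=M$. For each $b$ with $x_b>0$, independently draw a Bernoulli variable $\xi_b$ whose mean is the average of $\omega Y$ over the enrolled members of category $b$. The reduced observation is $R=(x,\{\xi_b:x_b>0\})$.

Let $\Xi=\{0,1\}^{d+1}$. If $\omega Y$ is a known function of $(T,B)$, no draws are needed. In that case $\xi_b$ is the known value for category $b$, and $\Xi$ is a single point.

*Step 2: maximize a likelihood that ignores the rule.* Let $\mathcal W=\mathcal U_n\times\Xi$. For $w=(u,\xi)\in\mathcal W$ and a possible value $o$ of $R$, put
$$
H(o\mid w)=\binom{n}{|x|}^{-1}\prod_{b=0}^d\binom{u_b}{x_b}
$$
if the $\xi_b$ in $o$ agree with those in $w$, and $H(o\mid w)=0$ otherwise. For a measure $G$ on $\mathcal W$, let $g_G(o)=\sum_wG(w)H(o\mid w)$. Let $\widehat G$ be any probability measure maximizing the concave function $\sum_i\log g_G(R_i)$.

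*Step 3: compute a correction for each cluster.* Write $\bar y(o)=\sum_bx_b\xi_b/|x|$ and $\bar y(w)=\sum_bu_b\xi_b/n$. Define
$$
\gamma_G(o)=\frac{\sum_wG(w)H(o\mid w)\{\bar y(w)-\bar y(o)\}}{g_G(o)},\qquad \widehat\gamma_i=\gamma_{\widehat G}(R_i),
$$
with the convention $0/0=0$.

For any working regression $\zeta_a(V)\in[0,1]$, our estimator is
$$
\widehat\mu(a)=\frac{\sum_i\widehat D_i(a)}{\sum_i\omega_i},\qquad
\widehat D_i(a)=\frac{I(A_i=a)}{\pi_a}\Big[\omega_i\{\overline Y_i^o-\zeta_a(V_i)\}+\widehat\gamma_i\Big]+\omega_i\zeta_a(V_i),\tag{1}
$$
and $\widehat\Delta=f\{\widehat\mu(1),\widehat\mu(0)\}$. Without $\widehat\gamma_i$, this is the estimator of Wang et al. (2024) with adjustment for cluster-level covariates only.

We treat $\zeta_a$ as prespecified. A bounded cross-fitted estimate with any $L_2$ limit gives the same asymptotic results, because its coefficient in (1) has mean zero given $V$.

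### 4.2 Bounded cluster sizes

The ideal correction is $\beta_a(t)=E[\omega\{\overline Y(a)-\overline Y^o\}\mid A=a,T=t]$. Replacing $\widehat\gamma_i$ by $\beta_a(T_i)$ in (1) gives independent bounded summands with mean $E\{\omega\overline Y(a)\}$. The only other source of error is
$$
\rho_m(a)=\frac1{m\pi_a}\sum_{i:A_i=a}\{\widehat\gamma_i-\beta_a(T_i)\}.
$$

The true value of $G$ is the law of $W=(U,\xi)$ within the arm and stratum. Here $U$ counts the categories of the first $n$ individuals in the enrollment order. Given the source population, the $\xi_b$ are independent Bernoulli variables, independent of $U$. The mean of $\xi_b$ is the source population average of $\omega Y$ in category $b$, or $1/2$ if that category is empty.

For variance estimation, let $\widehat v(o)$ be the vector $\{H(o\mid w)/g_{\widehat G}(o)\}_{w\in\mathcal W}$. Let $\widehat{\mathrm I}$ be the average of $\widehat v(R_i)\widehat v(R_i)^\top$ in the arm and stratum, and let $\mathbf y=\{\bar y(w)\}_{w\in\mathcal W}$. Put $\widehat\phi(o)=\widehat v(o)^\top\widehat{\mathrm I}^{+}\mathbf y$, where $+$ denotes the Moore–Penrose inverse. Define $\widetilde D_i(a)$ by replacing $\widehat\gamma_i$ in (1) with $\widehat\phi(R_i)-\bar y(R_i)$, and set
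$$
\widehat{\mathrm{var}}=\Big(\sum_i\omega_i\Big)^{-2}\sum_i\Big[\sum_{a=0}^1\dot f_a\{\widetilde D_i(a)-\omega_i\widehat\mu(a)\}\Big]^2,
$$
where $\dot f_a$ is the derivative of $f$ with respect to $\mu(a)$ at the estimates.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) We have $E|\rho_m(a)|\le c_1(S/m)^{1/2}$, where $c_1$ depends only on $d$, $\pi_a$ and $\max_tn_t$. Hence both effect estimators are root-$m$ consistent.*

*(b) Fix a mechanism for which the true $G$ has full support on $\mathcal W$ in each arm and stratum. Then $\widehat\Delta$ is asymptotically linear. If its asymptotic variance is positive, then $\widehat{\mathrm{var}}^{-1/2}(\widehat\Delta-\Delta)\to\mathcal N(0,1)$ in distribution.*

**Remark 2.** Under the conditions of (b), consider one arm and stratum. The proof shows that $\sum_w\widehat G(w)\bar y(w)$ is asymptotically at least as precise as the average of any per-cluster statistic of the reduced data that is unbiased for $E\bar y(W)$ under all $G$. This includes statistics that use the true rule and the enrollment order. If the rule ignores the records, $\bar y(R)$ is one such statistic. So when $\omega Y$ is itself the monitored variable, an unnecessary correction costs no first-order precision for that stratum mean.

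### 4.3 Large cluster sizes

The constant in Theorem 2(a) grows with the cluster size, whereas the bias in Example 1 shrinks. The next result accounts for both effects. From now on, $\lesssim$ hides constants depending only on $d$ and $\pi_1$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, the rule always enrolls between $k_0$ and $k_1$ individuals, and $N\ge2k_1$. Take $n_t=2k_1$ and let $\ell=\log(3mk_1)$. Then*
$$
E|\rho_m(a)|\lesssim\frac{\ell^{1+d/4}}{\sqrt{k_0}}\min\Big\{1,\Big(\frac{Sk_1^{d/2}}m\Big)^{1/2}\Big\}.\tag{2}
$$
*If only $N\ge k_1$ is assumed and $n_t=k_1$, the bound holds with $k_1^d$ in place of $k_1^{d/2}$.*

It follows that $E|\widehat\mu_C(a)-\mu_C(a)|$ is at most a constant times $m^{-1/2}$ plus the right side of (2). The same holds for $\widehat\mu_I(a)$ with an extra factor $N_{\max}/N_{\min}$, where $N_{\min}$ is a lower bound on $N$.

For binary monitoring, the estimator performs as well as a census. Let $\widehat\mu_C^{\rm cen}(a)$ be the infeasible version of (1) that uses the mean of the entire source population and no correction.

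**Corollary 1.** *In the setting of (2), let $d=1$, let $S$ and $k_1/k_0$ be bounded, and let $k_0/(\log m)^5\to\infty$. Then, uniformly over populations and stopping rules,*
$$
m^{1/2}E|\widehat\mu_C(a)-\widehat\mu_C^{\rm cen}(a)|\to0.
$$

By Example 1, the uncorrected estimator needs $k_0/m\to\infty$ for the same conclusion.

## 5 The limits of bias correction

Let $\mathcal R_m(k,S,d)=\inf_{\widehat\Delta}\sup E|\widehat\Delta-\Delta_C|$ on the difference scale. The infimum is over all estimators. The supremum is over mechanisms satisfying Assumptions 1–3 with $k\le M\le2k$ and $N\ge4k$. The uncorrected estimator has risk at most a constant times $m^{-1/2}+k^{-1/2}$ in this class, by Lemma 2 below.

**Theorem 4.** *There are constants $c>0$ and $m_0$, depending only on $d$, with the following property. If $m\ge m_0$, $J$ is an integer with $1\le J\le\sqrt{\log m}$, and*
$$
S(k/\log m)^{d/2}\ge m^{1+1/J}/c,
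$$
*then*
$$
\mathcal R_m(k,S,d)\ge\frac{c\,17^{-J}}{\sqrt{k\min(k,\log m)}}.
$$

The construction uses a single interim look, after which a cluster either stops or doubles its sample. The source population size can be any constant $N\ge2k$, so the bound also applies to $\Delta_I$.

The proof rests on the following identity. Let $P^+$ and $P^-$ be the laws of the category counts in $k$ independent draws from two nearby populations. In population $\pm$, continue after counts $x$ with probability $\vartheta P^\mp(x)/P^\pm(x)$. Provided these are valid probabilities, the final counts have law
$$
F_\vartheta^\pm=P^\pm-\vartheta P^\mp+\vartheta\,P^+*P^-,\tag{3}
$$
where $*$ denotes convolution. Theorem 1 keeps the two families apart for all valid rules. They nevertheless coincide at the inadmissible value $\vartheta=-1$. Extrapolating to that value produces two priors on valid rules whose observed laws have matching moments. We then use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

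**Corollary 2.** *Fix $d$. The following statements hold for all large $m$.*

*(a) Fix $\kappa\in(0,1)$ and let $k\le m$. Then*
$$
\begin{aligned}
\mathcal R_m&\lesssim m^{-1/2}+k^{-1/2}m^{-\kappa/3}&&\text{if }Sk^{d/2}\le m^{1-\kappa},\\
\mathcal R_m&\ge c_{\kappa,d}\,(k\log m)^{-1/2}&&\text{if }Sk^{d/2}\ge m^{1+\kappa}.
\end{aligned}
$$

*(b) Fix $S$ and let $d_*=\max(2,d)$. For some constant $c_2$,*
$$
m^{-1/d_*}e^{-c_2\sqrt{\log m}}\le\sup_{k\ge1}\mathcal R_m(k,S,d)\le c_2\,m^{-1/d_*}(\log m)^{1+d/4}.
$$
*Estimator (1) attains the upper bound.*

*(c) Fix $k$. Suppose the rule may depend arbitrarily on an outcome in $[0,1]$, or on a binary outcome together with a continuous cluster-level covariate. Then the minimax risk is bounded away from zero, even with $N=2k$ and $M\in\{k,2k\}$.*

Thus monitoring two or three categories permits nearly root-$m$ estimation at every cluster size, whereas monitoring four or more does not. Part (c) resembles the curse of dimensionality of Robins and Ritov (1997). Here it arises even though the treatment probability is known and every participant's outcome is observed.

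## 6 Concluding remarks

The observed cluster size need not be exogenous for the cluster-average and individual-average effects to be identified. It may be any stopping time of the recorded data. Whether the effects can also be estimated well depends on how much the recruiter monitors, through the quantity $Sk^{d/2}$.

The practical recommendation is to retain each participant's enrollment rank, including in de-identified data. This single variable restores root-$m$ estimation under Assumption 2 for bounded outcomes, however complex the rule. When ranks are unavailable, (1) provides a correction for a prespecified monitored variable.

Several questions remain. We have not determined the exact risk at each $k$ below the threshold, nor the minimax exponent when $k_1/k_0$ is unrestricted. Our results are theoretical, and the performance of the correction with few clusters has yet to be evaluated. Finally, Assumption 2 lets the recruiter choose when to stop, but not whom to approach.

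## Supplementary material: proofs

### A.1 Lemmas

In Lemma 1 and Sections A.3–A.4, probabilities are conditional on an arm $a$ and a stratum $t$ unless stated otherwise. The *ordered reduced data* consist of $R$ and the sequence $(B_{(1)},\dots,B_{(M)})$.

**Lemma 1.** *The variable $W$ of Section 4.2 can be coupled with the data so that the following hold.*

*(i) Given $W=(U,\xi)$, the first $n$ categories are a uniformly random arrangement of $U$, independent of $\epsilon$. The $\xi_b$ in $R$ are those in $W$.*

*(ii) $E\bar y(W)=E\{\omega\overline Y(a)\}$ and $E\bar y(R)=E(\omega\overline Y^o)$.*

*(iii) Give $W$ any law $G'$ and apply the true rule as in (i). Then $R$ has mass function $q_{G'}=s\,g_{G'}$, where $s(o)\in[0,1]$ does not depend on $G'$. Given $R=o$, the variable $W$ has law $G'(w)H(o\mid w)/g_{G'}(o)$, and the law of the order does not depend on $G'$.*

*Proof.* Condition on $V$ and the source population. A uniform ordering consists of a uniform arrangement of the categories and independent uniform orderings within categories. By Assumption 3, $M$ depends only on the arrangement and $\epsilon$.

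Given also the arrangement and $\epsilon$, the enrolled members of different categories are independent simple random samples from those categories. The $\xi_b$ of Step 1 are therefore independent Bernoulli variables whose means are the source population category averages. For categories with no enrolled member, draw $\xi_b$ as in Section 4.2. The conditional law of the whole vector $\xi$ then depends on neither the arrangement nor $\epsilon$. This is also true when $\Xi$ is a single point. Part (i) follows.

Given the source population, $E(U_b/n)$ is the proportion in category $b$, which gives the first identity in (ii). The second follows from $E\{\bar y(R)\mid\mathcal O\}=\omega\overline Y^o$.

For (iii), let $\sigma(b_1,\dots,b_k)$ be the probability that the rule stops at exactly $k$ along this sequence. The joint probability of $w$ and ordered reduced data with counts $x$ is
$$
G'(w)H(o\mid w)\,\sigma(b_1,\dots,b_k)\,\frac{\prod_bx_b!}{k!}.
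$$
All claims follow from this factorization, with $s(o)$ the average of $\sigma$ over the arrangements of $x$. ∎

**Lemma 2.** *Sample without replacement from a finite list of numbers in $[0,1]$ with mean $\bar z$, and let $\bar z_k$ be the running mean. Then*
$$
E(\bar z_k-\bar z)^2\le\frac1{4k},\qquad E\max_{k\ge k_0}(\bar z_k-\bar z)^2\le\frac1{k_0},\qquad \mathrm{pr}(|\bar z_k-\bar z|>\lambda)\le2e^{-2k\lambda^2}.
$$

*Proof.* The first bound is the finite-population variance formula. The running means form a reverse martingale, so Doob's $L_2$ inequality gives the second. The third is the inequality of Hoeffding (1963) for sampling without replacement. ∎

**Lemma 3.** *Let $0<\eta<1/2$. Consider the functions $g_G$ on $\{o:|x|\le k_1\}$, where $G$ ranges over nonnegative measures of mass at most one. They can be partitioned into $\mathcal K$ classes of supremum-norm diameter at most $\eta$, where*
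$$
\log\mathcal K\lesssim k_1^{d/2}\{\log(k_1/\eta)\}^{1+d/2}\quad\text{if }n=2k_1,
$$
*and $\log\mathcal K\lesssim k_1^d\log(1/\eta)$ for any $n\ge k_1$.*

*Proof.* Write $k=k_1$. For each $\xi$, let $\bar g_\xi$ be the measure on $\mathcal U_k$ obtained by taking $u$ according to $G(\cdot,\xi)$ and sampling $k$ of its members. Smaller samples are subsamples of this one, so
$$
\|g_G-g_{G'}\|_\infty\le\sum_\xi\|\bar g_\xi-\bar g'_\xi\|_1.
$$
Set $\eta'=\eta/2^{d+3}$. Suppose every $\bar g_\xi$ lies within $\ell_1$-distance $\eta'$ of a fixed subspace of dimension $D$. A volume bound covers these vectors by $(5/\eta')^D$ balls of radius $2\eta'$. Hence $\log\mathcal K\le2^{d+1}D\log(5/\eta')$. Taking $D=|\mathcal U_k|\le(k+1)^d$ proves the second claim.

For $n=2k$, we use polynomial eigenfunctions, as in Diaconis, Khare and Saloff-Coste (2008). Draw a probability vector from the flat Dirichlet distribution. Let $x$ and $u$ be the counts after $k$ and $n$ independent draws from it. Then $x$ and $u$ are uniform on $\mathcal U_k$ and $\mathcal U_n$, and $x$ given $u$ is hypergeometric. Let $\mathsf H$ be conditional expectation given $u$, acting on functions of $x$. Its adjoint $\mathsf H^*$ is conditional expectation given $x$.

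Write $(z)_j$ and $z^{(j)}$ for falling and rising factorials. If $\alpha_1+\dots+\alpha_d=j\le k$, then
$$
E\Big\{\prod_{b=1}^d(x_b)_{\alpha_b}\Bigm|u\Big\}=\frac{(k)_j}{(n)_j}\prod_{b=1}^d(u_b)_{\alpha_b},
$$
$$
E\Big\{\prod_{b=1}^d(u_b+1)^{(\alpha_b)}\Bigm|x\Big\}=\frac{(n+d+1)^{(j)}}{(k+d+1)^{(j)}}\prod_{b=1}^d(x_b+1)^{(\alpha_b)}.
$$
The first identity is the hypergeometric factorial moment. The second says that posterior Dirichlet moments form a martingale.

Let $\mathcal P_j$ be the polynomials of degree at most $j$ in $(x_1,\dots,x_d)$, so that $\mathcal P_k$ contains every function on $\mathcal U_k$. By the two identities, $\mathsf H^*\mathsf H$ preserves $\mathcal P_j$. Modulo $\mathcal P_{j-1}$, it acts as multiplication by
$$
\lambda_j=\prod_{i=0}^{j-1}\frac{(k-i)(2k+d+1+i)}{(2k-i)(k+d+1+i)}\le\prod_{i=0}^{j-1}\Big(1-\frac i{2k}\Big)\le e^{-j(j-1)/(4k)}.
$$
Being self-adjoint, it equals $\lambda_j$ on $\mathcal P_j\cap\mathcal P_{j-1}^\perp$. Thus $\mathsf H$ has norm at most $e^{-J^2/(8k)}$ on $\mathcal P_J^\perp$.

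The density of $\bar g_\xi$ relative to the uniform law is $\mathsf H^*F$, where $F=|\mathcal U_n|G(\cdot,\xi)$ satisfies $\|F\|_2\le|\mathcal U_n|^{1/2}$. Its $L_2$ distance from $\mathcal P_J$, and hence its $L_1$ distance, is at most $|\mathcal U_n|^{1/2}e^{-J^2/(8k)}$. This is below $\eta'$ for some $J\lesssim\{k\log(k/\eta)\}^{1/2}$. Taking $D\le(J+1)^d$ completes the proof. ∎

### A.2 Proof of Theorem 1

Fix $a$, and write $\mathrm{Aff}=1-h^2/2$ for the Hellinger affinity. Listing the observed multiset in a fresh uniformly random order does not change affinities.

Consider the disjoint union over $k$ of the spaces of tuples $(v,z_1,\dots,z_k)$. Each mechanism defines a finite measure on this union, whose $k$th component is the law of $(V,Z_{(1)},\dots,Z_{(k)})$ on $\{N\ge k\}$. Let $\nu$ be the sum of the two measures, and let $g,g'$ be their densities. The measure $\nu$ is invariant under permutations of $z_1,\dots,z_k$, and $g,g'$ can be chosen symmetric.

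Let $\sigma(v,z_1,\dots,z_k)$ be the probability that the first rule stops at exactly $k$ along this sequence. Let $s$ be its average over permutations. Define $\sigma'$ and $s'$ from the second rule. The randomly listed observations have densities $sg$ and $s'g'$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Aff}(Q_a,Q_a')=\int\sqrt{ss'gg'}\,d\nu\le\Big(\int s\sqrt{gg'}\,d\nu\Big)^{1/2}\Big(\int s'\sqrt{gg'}\,d\nu\Big)^{1/2}.
$$

By symmetry, $\int s\sqrt{gg'}\,d\nu=\int\sqrt{(\sigma g)(\sigma g')}\,d\nu$. Now $\sigma g$ and $\sigma g'$ are the probability densities of the *ordered* samples obtained by applying the *same* rule to the two populations. These samples determine $(V,Z_{(1)})$, whose laws are $P_a$ and $P_a'$. Taking a measurable function cannot decrease affinity, so the integral is at most $\mathrm{Aff}(P_a,P_a')$.

The same argument applies to $s'$. Hence $\mathrm{Aff}(Q_a,Q_a')\le\mathrm{Aff}(P_a,P_a')$. ∎

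### A.3 Proof of Theorem 2

Condition on all $(A_i,T_i)$, and consider an arm and stratum with $r\ge1$ clusters. Let $G$ be the true law of $W$, and write $q=q_G$ and $\widehat q=q_{\widehat G}$. Let $Q$ and $\widehat Q$ denote expectation under these laws, and let $\mathbb Q$ be the empirical law of the $R_i$. Put $\theta(G')=\sum_wG'(w)\bar y(w)$. By Lemma 1, $\beta=\beta_a(t)=\theta(G)-Q\bar y$.

The first-order conditions for $\widehat G$ are
$$
\mathbb Q\{H(\cdot\mid w)/g_{\widehat G}\}\le1\quad\text{for all }w,\quad\text{with equality if }\widehat G(w)>0.\tag{4}
$$
Multiplying by $\widehat G(w)\bar y(w)$ and summing gives
$$
\mathbb Q\gamma_{\widehat G}=\theta(\widehat G)-\mathbb Q\bar y.\tag{5}
$$
Let $\psi(o)=E(\xi_{B_{(1)}}\mid R=o)\in[0,1]$. By Lemma 1(iii), $\psi$ does not depend on the law of $W$. Therefore
$$
\theta(G')=\sum_oq_{G'}(o)\psi(o)\quad\text{for every }G'.\tag{6}
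$$

*(a)* The factor $s$ cancels from likelihood ratios, so $\mathrm{KL}(\mathbb Q\Vert\widehat q)\le\mathrm{KL}(\mathbb Q\Vert q)$. By (6), the triangle inequality and Pinsker's inequality,
$$
|\theta(\widehat G)-\theta(G)|\le\mathrm{TV}(\widehat q,q)\le\{2\,\mathrm{KL}(\mathbb Q\Vert q)\}^{1/2}.
$$
There are at most $K=2^{d+1}(n+1)^{d+1}$ possible values of $R$. Hence $E\,\mathrm{KL}(\mathbb Q\Vert q)\le E\chi^2(\mathbb Q\Vert q)\le K/r$. With (5), this gives
$$
E|\mathbb Q\gamma_{\widehat G}-\beta|\le\{(2K)^{1/2}+1\}r^{-1/2}.
$$
Multiply by $r/(m\pi_a)$ and sum over strata, using $\sum_tr_t^{1/2}\le(Sm)^{1/2}$.

*(b)* Since $G$ has full support, every $q_{G'}$ is supported within the support of $q$. On that support, put $v_w=H(\cdot\mid w)/g_G$. Let $\mathcal T\subset L_2(q)$ be the span of the $v_w$. It contains the constants, because $\sum_wG(w)v_w=1$. Let $\mathcal T_0$ be its mean-zero subspace.

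Every $q_{G'}$ has the form $q(1+z)$ with $z\in\mathcal T_0$. Conversely, every sufficiently small $z\in\mathcal T_0$ arises from a probability measure $G'$, because $Qv_w=1$ and $G$ has full support. The likelihood equations for $z$ are
$$
\mathbb Q\{z'/(1+z)\}=0\quad\text{for all }z'\in\mathcal T_0.
$$
They hold at $(\mathbb Q,z)=(q,0)$, where their derivative in $z$ is minus the $L_2(q)$ inner product. By the implicit function theorem, with probability tending to one there is a small solution $\widehat z$ satisfying $Q(\widehat zz')=\mathbb Qz'+O_p(r^{-1})$. By strict concavity, $\widehat q=q(1+\widehat z)$.

Let $\phi$ be the projection of $\psi$ on $\mathcal T$, so that $\phi-\theta(G)\in\mathcal T_0$. By (6),
$$
\theta(\widehat G)-\theta(G)=Q(\widehat z\psi)=Q[\widehat z\{\phi-\theta(G)\}]=\mathbb Q\phi-\theta(G)+O_p(r^{-1}).
$$
By (5), replacing $\widehat\gamma_i$ with $\phi(R_i)-\bar y(R_i)$ changes $\sum_i\widehat D_i(a)$ by $O_p(1)$. Unconditionally, the new summands are independent, identically distributed and bounded, with mean $E\{\omega\overline Y(a)\}$. The central limit theorem and the delta method give asymptotic linearity and normality.

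Equation (6) applied to a point mass gives $Q(v_w\psi)=\bar y(w)$. Hence $\phi=v^\top\mathrm I^+\mathbf y$, where $\mathrm I=Q(vv^\top)$. We have $\widehat v\to v$ and $\widehat{\mathrm I}\to\mathrm I$ in probability. Once every support point has been observed, both matrices have range $\mathrm{span}\{H(o\mid\cdot):q(o)>0\}$, so their Moore–Penrose inverses also converge. Thus $\widehat\phi\to\phi$, and $m\,\widehat{\mathrm{var}}$ converges to the asymptotic variance.

Finally, we verify Remark 2. Let $\psi'$ be a function of the ordered reduced data with $E(\psi'\mid W=w)=\bar y(w)$ for all $w$. By Lemma 1(iii), $E\{v_w(R)\psi'\}=\bar y(w)$. So $\psi'$ also projects to $\phi$, and $\mathrm{var}(\phi)\le\mathrm{var}(\psi')$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Keep the notation of Section A.3. Only observations with $k_0\le|x|\le k_1$ occur. Now set
$$
K=2^{d+1}(k_1+1)^{d+1},\qquad\delta=(mk_1K)^{-1},\qquad\eta=\delta^2.
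$$
Take $\mathcal K$ from Lemma 3. Then $\log\mathcal K\lesssim k_1^{d/2}\ell^{1+d/2}$ if $n=2k_1$, and $\log\mathcal K\lesssim k_1^d\ell$ if $n=k_1$.

*Step 1: the corrections are small.* We regularize the denominator, following Jiang and Zhang (2009). Define
$$
\widetilde\gamma_{G'}=\frac{\gamma_{G'}\,g_{G'}}{\max(g_{G'},\delta)}.
$$
The uniform law on $\mathcal W$ has $g(o)\ge|\Xi|^{-1}|\mathcal U_{|x|}|^{-1}\ge1/K$. Averaging (4) over that law shows that $g_{\widehat G}(R_i)\ge1/(rK)\ge\delta$. Hence $\widehat\gamma_i=\widetilde\gamma_{\widehat G}(R_i)$ for every $i$.

By Lemma 2, $H(o\mid w)\le2e^{-2k_0\lambda^2}$ whenever $|\bar y(w)-\bar y(o)|>\lambda$. Therefore $|\gamma_{G'}g_{G'}|\le\lambda g_{G'}+2e^{-2k_0\lambda^2}$. Choosing $\lambda^2=\log(2k_0/\delta)/(2k_0)$ gives, for every probability measure $G'$,
$$
|\widetilde\gamma_{G'}|\le\Lambda:=\lambda+k_0^{-1}\lesssim(\ell/k_0)^{1/2}.\tag{7}
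$$

*Step 2: the fitted law is accurate under the true rule.* Let $\widehat h=h(\widehat q,q)$ and fix $z>0$. From each class of Lemma 3, select a probability measure $G_j$ with $h^2(q_{G_j},q)\ge z$, if there is one. If $\widehat h^2\ge z$, then $g_{\widehat G}\le g_{G_j}+\eta$ for some $j$. Because $\widehat G$ maximizes the likelihood,
$$
\prod_i\Big\{\frac{g_{G_j}(R_i)+\eta}{g_G(R_i)}\Big\}^{1/2}\ge1.
$$
Since $s\le1$, each factor has expectation at most $1-z/2+(K\eta)^{1/2}\le1-z/2+1/r$. Markov's inequality and a union bound give $\mathrm{pr}(\widehat h^2\ge z)\le\mathcal Ke^{1-rz/2}$. Integrating,
$$
E\widehat h^2\le2(\log\mathcal K+2)/r.\tag{8}
$$

*Step 3: decomposition.* Write
$$
\mathbb Q\gamma_{\widehat G}-\beta=(\mathbb Q-Q)\widetilde\gamma_{\widehat G}+(Q-\widehat Q)\widetilde\gamma_{\widehat G}+\widehat Q(\widetilde\gamma_{\widehat G}-\gamma_{\widehat G})+(\widehat Q\gamma_{\widehat G}-\beta).
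$$

For the first term, the numerator of $\widetilde\gamma_{G'}(o)$ is $g_{\bar yG'}(o)-\bar y(o)g_{G'}(o)$, where the measure $\bar yG'$ has masses $\bar y(w)G'(w)$. Partition the pairs $(g_{G'},g_{\bar yG'})$ into $\mathcal K^2$ classes using Lemma 3. Within a class, $\widetilde\gamma_{G'}$ varies by at most $3\eta/\delta=3\delta$. By (7) and Hoeffding's bound for a finite maximum, the first term has expected absolute value at most
$$
\Lambda\{2\log(2\mathcal K^2)/r\}^{1/2}+6\delta.
$$

The second term is at most $\Lambda\|q-\widehat q\|_1\le2\Lambda\widehat h$ in absolute value.

The third term is at most $K\delta$ in absolute value. Its integrand is bounded by one and vanishes unless $g_{\widehat G}<\delta$.

For the fourth term, let $\bar\xi_k=k^{-1}\sum_{j\le k}\xi_{B_{(j)}}$. By Lemma 1, for every $G'$,
$$
\sum_oq_{G'}(o)\gamma_{G'}(o)=E_{G'}\{\bar y(W)-\bar y(R)\}=E_{G'}(\bar\xi_{k_0}-\bar\xi_M).
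$$
This equals $\beta$ when $G'=G$. The variable $\bar\xi_{k_0}-\bar\xi_M$ is a function of the ordered reduced data. By Lemma 2, its $L_2$ norm is at most $\tfrac32k_0^{-1/2}$ under every $G'$. By Lemma 1(iii), the laws of the ordered reduced data under $\widehat G$ and $G$ are at Hellinger distance $\widehat h$. The Cauchy–Schwarz inequality therefore bounds the fourth term by $3\widehat hk_0^{-1/2}$.

Combining the four bounds with (8) gives
$$
E|\mathbb Q\gamma_{\widehat G}-\beta|\lesssim(\ell/k_0)^{1/2}\{(1+\log\mathcal K)/r\}^{1/2}.
$$
Also, $|\mathbb Q\gamma_{\widehat G}-\beta|\le\Lambda+\tfrac32k_0^{-1/2}$ always. Summing each bound over strata, as in Section A.3, proves Theorem 3. ∎

For Corollary 1, (2) gives $m^{1/2}E|\rho_m(a)|=O(\ell^{5/4}k_0^{-1/4})\to0$. The remainder of $\widehat\mu_C(a)-\widehat\mu_C^{\rm cen}(a)$ is the average of the variables
$$
\pi_a^{-1}I(A_i=a)\{\overline Y_i^o-\overline Y_i(a)+\beta_a(T_i)\}.
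$$
They are independent with mean zero, and their variance is at most $1/(\pi_ak_0)\to0$ by Lemma 2. ∎

### A.5 Proof of Theorem 4

*Step 1: populations.* In the control arm, let $Y(0)=0$, $B=0$ and $M=k$. In the treated arm, let $Y(1)=B/d$. Put
$$
\tau=8\sqrt{\frac{\log m}{k}},\qquad\delta=\frac1{25d\sqrt{k\min(k,\log m)}}.
$$
Take a maximal product grid of spacing $\tau$ for $(p_1,\dots,p_d)\in[1/(4d),1/(2d)]^d$, and let $p_0=1-\sum_{b\ge1}p_b\ge1/2$. A *cell* is a pair consisting of a stratum and a grid point. If $c$ is small enough, the number $L$ of cells satisfies
$$
L\ge S(32d)^{-d}(k/\log m)^{d/2}\ge8m^{1+1/J}.
$$

For a grid point $p$, let $p^-=p$, and obtain $p^+$ by moving mass $\delta$ from category 0 to category 1. Each cell has two parameters, a sign $\varsigma\in\{+,-\}$ and a number $\vartheta\in[0,1/2]$. Each cluster chooses a cell uniformly. Under treatment, its members have independent categories with law $p^\varsigma$. Consequently,
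$$
\Delta_C=\text{constant}+\frac\delta d\times(\text{fraction of cells with sign }+).\tag{9}
$$

*Step 2: stopping rules.* Let $P^\pm$ be the multinomial laws with parameters $(k,p^\pm)$, and define
$$
\mathcal E_p=\Big\{x\in\mathcal U_k:\ \max_{1\le b\le d}|x_b/k-p_b|<\tau/2,\ \ \tfrac12\le P^+(x)/P^-(x)\le2\Big\}.
$$
These sets are disjoint for different grid points. Since $\delta\le\tau/4$, Hoeffding's inequality shows that the first condition fails with probability at most $2dm^{-8}$ under either law.

The log likelihood ratio is a sum of $k$ independent terms, each bounded by $4d\delta$ in absolute value. If $k\le\log m$, the sum is always at most $4/25<\log2$ in absolute value. If $k>\log m$, bounding Kullback–Leibler divergence by $\chi^2$ divergence shows that its mean is at most $8dk\delta^2\le(\log2)/2$ in absolute value. Hoeffding's inequality then bounds the failure probability of the second condition by
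$$
2\exp\{-(\log2)^2/(128d^2k\delta^2)\}\le2m^{-2}.
$$
Hence $P^\pm(\mathcal E_p^c)\le2(d+1)m^{-2}$.

A treated cluster in stratum $t$ examines the counts $x$ of its first $k$ participants. If $x\in\mathcal E_p$ and the cell $(t,p)$ has parameters $(\varsigma,\vartheta)$, it continues to $2k$ with probability $\vartheta P^{-\varsigma}(x)/P^\varsigma(x)\le1$. Otherwise it stops. For fixed cell parameters, this rule uses only $t$ and $x$, so Assumptions 1–3 hold.

In a cell with parameters $(\varsigma,\vartheta)$, let $\nu(x)$ be the probability of seeing $x$ and continuing. The final counts have law $P^\varsigma-\nu+\nu*P^\varsigma$. We have $\nu=\vartheta P^{-\varsigma}$ on $\mathcal E_p$ and $0\le\nu\le P^\varsigma$ elsewhere. This law is therefore within $\ell_1$-distance $\eta=8(d+1)m^{-2}$ of the signed measure $F_\vartheta^\varsigma$ in (3).

*Step 3: two priors.* Let $\vartheta_j=j/(2J)$ for $j=0,\dots,J$. Let $\alpha_j$ be the Lagrange weights for extrapolation to $-1$, so that $\sum_j\alpha_j\Pi(\vartheta_j)=\Pi(-1)$ for every polynomial $\Pi$ of degree at most $J$. Then $\sum_j\alpha_j=1$, and
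$$
\sum_j|\alpha_j|=\sum_j\prod_{i\ne j}\frac{1+\vartheta_i}{|\vartheta_j-\vartheta_i|}\le\sum_j\frac{(3J)^J}{j!(J-j)!}=\frac{(6J)^J}{J!}\le(6e)^J<17^J.
$$
Put $\chi=1/\sum_j|\alpha_j|\ge17^{-J}$. Under both priors, each cell independently takes $\vartheta=\vartheta_j$ with probability $\chi|\alpha_j|$. Its sign is that of $\alpha_j$ under the first prior and the opposite under the second. The probabilities of the sign $+$ differ by $\chi\sum_j\alpha_j=\chi$.

For $r\le J$, the product measure $(F_\vartheta^\pm)^{\otimes r}$ is a polynomial in $\vartheta$ of degree at most $J$. The two prior expectations of $(F_\vartheta^\varsigma)^{\otimes r}$ therefore differ by
$$
\chi\sum_j\alpha_j\big\{(F_{\vartheta_j}^+)^{\otimes r}-(F_{\vartheta_j}^-)^{\otimes r}\big\}=\chi\big\{(F_{-1}^+)^{\otimes r}-(F_{-1}^-)^{\otimes r}\big\}=0.\tag{10}
$$

*Step 4: testing.* Reveal every cluster's cell to the analyst, which can only help. The law of the cells and treatments does not depend on the parameters. The probability that some cell contains more than $J$ clusters is at most $\binom m{J+1}L^{-J}\le1/8$.

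Condition on cells and treatments outside this event. Replacing each treated cluster's law by $F_\vartheta^\varsigma$ changes the product law by at most $(1+\eta)^m-1$ in $\ell_1$. After the replacement, the two prior mixtures are equal, by (10) and independence across cells. For large $m$, the total variation distance between the two marginal laws of the data is thus at most
$$
1/8+(1+\eta)^m-1\le1/4.
$$

Under either prior, Chebyshev's inequality shows that the fraction in (9) is within $\chi/4$ of its mean, except with probability at most
$$
4/(L\chi^2)\le4\cdot289^{\sqrt{\log m}}/m\le1/8
$$
for large $m$.

Given any estimator, test between the priors by comparing it with the midpoint of the two prior means of $\Delta_C$. The two error probabilities sum to at least $3/4$. The test is correct whenever the fraction is within $\chi/4$ of its mean and the estimation error is below $\chi\delta/(4d)$. So under one of the priors, the estimation error is at least $\chi\delta/(4d)$ with probability at least $1/4$. The maximal risk is therefore at least $\chi\delta/(16d)$, which is the stated bound. ∎

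### A.6 Proof of Corollary 2

*(a)* The upper bound is Theorem 3 with $k_0=k$ and $k_1=2k$. The lower bound is Theorem 4 with $J=\lceil2/\kappa\rceil$.

*(b)* If $d\le2$, then $k^{-1/2}(k^{d/2}/m)^{1/2}\le m^{-1/2}$. If $d>2$, the inequality $\min(1,z)\le z^{2/d}$ gives
$$
k^{-1/2}\min\{1,(k^{d/2}/m)^{1/2}\}\le m^{-1/d}.
$$
Theorem 3 then gives the upper bound for $k\le m$. For $k>m$, use $\ell^{1+d/4}k^{-1/2}\lesssim(\log m)^{1+d/4}m^{-1/2}$.

For the lower bound with $d>2$, apply Theorem 4 with $J=\lfloor\sqrt{\log m}\rfloor$ and $k=\lceil(m^{1+1/J}/c)^{2/d}\log m\rceil$. For $d\le2$, let $M\equiv k$ and let all members of a cluster share one Bernoulli outcome. Estimating a Bernoulli mean from at most $m$ observations has risk of order at least $m^{-1/2}$.

*(c)* Use the construction of Section A.5 with $d=J=1$, $N=2k$ and $S$ sufficiently large. Its lower bound is then a positive constant depending only on $k$. With a covariate $C$ uniform on $(0,1)$, take $T=\lceil SC\rceil$. With no covariates, keep $T$ latent and set $Y(1)=\{B+T/(S+1)\}/2$. The rule can read both $T$ and $B$ from this outcome, and the separation in (9) is only halved. ∎
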